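\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\simp}{\;\Leftrightarrow\;}
\newcommand{\com}{\;\mid\;}
\newcommand{\CT}{\mathcal{CT}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Which Constraints Expose Misbehavior?\\
A Termination Dichotomy for Linear Recursive Rules over Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fr\"uhwirth's misbehavior condition shows that a recursive Constraint Handling Rule fails or runs forever, provided one supplies a suitable built-in constraint $Q$. Sometimes $Q$ has to use relations that do not occur in the rule. We ask which relations are needed, and whether they can be added without making constraint solving hard.

We answer this for a single linear direct recursive simplification rule whose built-ins come from a fixed finite language $\Gamma$ on a finite domain, with equality and constants. We determine the least extension of $\Gamma$ in which every non-terminating computation of a single call is eventually certified. If $\Gamma$ has a Mal'tsev polymorphism, this extension adds only unary relations. If it has none, solving constraints in the extension is NP-hard.

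The same extension governs termination. If it is tractable, termination of a rule for all goals is decidable in polynomial time, and for a non-terminating rule a constraint $Q$ can be computed in polynomial time. Otherwise termination is coNP-hard. One can decide which case applies. Linear equations are on the easy side. Horn clauses, and even some Mal'tsev languages, are on the hard side.
\end{abstract}

\section{Introduction}

A rule in the language Constraint Handling Rules (CHR)~\cite{book} asks its guard and tells its body. Its recursion goes on as long as the constraints told so far are consistent and entail the next guard. Fr\"uhwirth~\cite{behave} turned this into a static test. If a built-in constraint $Q$, together with guard and body, is satisfiable and implies $Q$ and the guard for the recursive call, then every goal containing head, guard and $Q$ \emph{misbehaves}: it fails or does not terminate. He left open whether this test has a converse and how to find $Q$.

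The last example of~\cite{behave} points to a question that lies behind both problems. The rule there uses only equations. The equation $X{=}Y$ makes it diverge but does not pass the test, whereas the inequality $X{\geq}Y$ does. So we ask: \emph{given the constraints that rules may use, which constraints does $Q$ need, and what do they cost?} We study finite domains, where the cost of a constraint language is well understood.

\begin{example}\label{ex:intro}
Take the values $0,0',1,2$. Let $X{\approx}Y$ hold if $X$ and $Y$ are equal or both lie in $\{0,0'\}$. Consider the rule
\[ p(X,Y,U,V) \simp U{=}V \com Z{\approx}X \land p(Y,X,Z,X). \]
The goal $p(1,2,1,1)$ does not terminate. Its first argument alternates between $1$ and $2$, and for these values $Z{\approx}X$ entails the next guard $Z{=}X$.

No $Q$ built from $=$, $\approx$ and constants certifies a state of this computation. It would have to allow both $X{=}1$ and $X{=}2$. It would then allow $X{=}0$ too, and for this value the next guard is not entailed. With one new unary constraint we succeed: take $X\in\{1,2\}\land Y\in\{1,2\}$.

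Here the new constraint is harmless. Now suppose that rules may also use linear equations modulo~$3$, reading $0'$ as $0$. These are still easy to solve. But the new constraint now makes solving NP-hard, and termination of a single rule is coNP-hard (Example~\ref{ex:four}).
\end{example}

Fix a finite constraint language $\Gamma$ on a finite domain, with equality and constants, and consider one linear direct recursive simplification rule over $\Gamma$. Call a language $\Delta\supseteq\Gamma$ \emph{complete} for $\Gamma$ if every non-terminating computation of a single call reaches a state that is certified by some $Q$ over $\Delta$. We prove three theorems.
\begin{enumerate}
\item Up to definability there is a least complete language. It consists of the relations ``telling $T$ succeeds, and then asking $E$ succeeds'' (Theorem~\ref{th:basic}).
\item A tractable complete language exists if and only if $\Gamma$ has a Mal'tsev polymorphism and stays tractable when certain unary relations are added. These relations can be computed from $\Gamma$ (Theorem~\ref{th:main}).
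\item In that case termination for all goals is decidable in polynomial time, and a $Q$ for a non-terminating rule can be found in polynomial time. In all other cases termination is coNP-hard (Theorem~\ref{th:dich}).
\end{enumerate}
So, unless $\mathrm{P}=\mathrm{NP}$, the misbehavior condition with a tractable $Q$ succeeds for exactly those languages for which any efficient termination test exists.

\medskip
\noindent{\bf Related Work.}
The misbehavior condition~\cite{behave} generalizes a condition in~\cite{devil}. It is akin to recurrent sets~\cite{gupta}, in particular closed ones~\cite{safety}, and to the criterion for binary constraint logic programs in~\cite{payet}. Decidability results for CHR over constants and equality are given in~\cite{fragments}. None of these works classifies constraint languages. The idea of a least extension that makes an analysis complete comes from abstract interpretation~\cite{shells}.

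Two special cases have been studied under other names. Without a guard, the unfolding of a rule is a one-dimensional periodic constraint problem, and Chen~\cite{chen} found tractable classes of such problems. A single tell followed by a single ask is an abduction problem. Abduction has been classified on two-element domains~\cite{cz,nz}, and our lower bound for such domains is close to those results. Our upper bound covers all finite domains and unboundedly many alternations of asking and telling.

We use the dichotomy theorem of Bulatov and Zhuk~\cite{bulatov,zhuk} and the cyclic polymorphisms of Barto and Kozik~\cite{bk}, including their way of turning a closed walk into a loop. Comparing Mal'tsev relations one coordinate at a time is due to Bulatov and Dalmau~\cite{bdalg}. They also used non-rectangular relations as a source of hardness, for counting problems~\cite{bdcount}.

\medskip
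\noindent{\bf Overview of the paper.}
Section~2 introduces languages, rules and certificates. Section~3 describes the least complete language. Section~4 determines when it is tractable and proves the termination dichotomy. Section~5 concludes. One algebraic lemma is proved in the appendix.

\section{Preliminaries}

\subsection{Constraint Languages}

Let $A$ be a finite set with $d\geq 2$ elements. A \emph{language} is a set of relations on $A$ that contains equality and every singleton $\{a\}$. The language $\Gamma$ of the rules is always finite. Other languages may be infinite. A \emph{$\Gamma$-formula} is a conjunction of constraints from $\Gamma$ in which some variables are existentially quantified. The relation it defines is \emph{$\Gamma$-definable}.

For $T\subseteq A^k\times A^l$ we write $T(a)=\{b : (a,b)\in T\}$ and $T(S)=\bigcup_{a\in S}T(a)$. We call $T$ \emph{rectangular} if any two sets $T(a)$ and $T(a')$ are equal or disjoint. A relation $R\subseteq A^n\times A^n$ is viewed as a directed graph. Its $j$-fold composition is $R^j$, and $R^0$ is the identity.

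A \emph{polymorphism} of a language is an operation on $A$ that, applied coordinatewise, preserves all its relations. Since singletons are present, polymorphisms satisfy $f(x,\dots,x)=x$. An operation of arity $k\geq2$ is \emph{cyclic} if $f(x_1,\dots,x_k)=f(x_2,\dots,x_k,x_1)$. A ternary operation is \emph{Mal'tsev} if $m(x,y,y)=m(y,y,x)=x$. We call a language \emph{tractable} if it has a cyclic polymorphism. The following facts are known.
\begin{description}
\item[F1.] A relation is definable in a language if and only if all polymorphisms of the language preserve it~\cite{geiger}.
\item[F2.] A tractable language has a cyclic polymorphism of every prime arity greater than $d$~\cite{bk}. For a finite language, satisfiability of conjunctions of constraints is in P if the language is tractable~\cite{bulatov,zhuk}. Otherwise it is NP-complete~\cite{bjk,bk}.
\item[F3.] A language has a Mal'tsev polymorphism if and only if every definable $T\subseteq A^k\times A^l$ is rectangular (see~\cite{dr}). Such a language is tractable~\cite{bk}.
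\end{description}

\subsection{Rules and their Computations}

A \emph{$\Gamma$-rule} is a simplification rule
\[ p(\bar x) \simp C \com B \land p(\bar y), \]
where the guard $C$ and the body constraint $B$ are conjunctions of constraints from $\Gamma$. Both may have local variables. By adding equations we may assume that $\bar x$ and $\bar y$ are disjoint tuples of $n$ distinct variables, and that $\bar y$ does not occur in $C$. Projecting the solutions of $C$ onto $\bar x$ gives the \emph{guard relation} $G\subseteq A^n$. Projecting the solutions of $C\land B$ onto $(\bar x,\bar y)$ gives the \emph{step relation} $R\subseteq G\times A^n$.

We use the operational semantics of~\cite{behave}. A goal or state consists of \emph{calls} $p(\bar u)$ and a \emph{store} of built-in constraints. The rule applies to a call if the store is satisfiable and entails the guard. A fresh variant of the rule then replaces the call and adds its guard and body constraint to the store. The rule \emph{terminates} if no goal, with any number of calls, has an infinite computation.

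The \emph{value set} of a state with a single call $p(\bar u)$ is the set $S\subseteq A^n$ of values that $\bar u$ takes in solutions of the store. The rule applies if and only if $\emptyset\neq S\subseteq G$, and the next value set is $R(S)$. So the non-terminating ground calls form the set
\[ W=\{a\in A^n : \emptyset\neq R^j(a)\subseteq G \text{ for all } j\geq 0\}. \]
From every point of $W$ there are arbitrarily long walks, hence an infinite one. All points of such an infinite walk lie in $W$.

\begin{lemma}\label{lem:ground}
The rule terminates if and only if $W=\emptyset$.
\end{lemma}
\begin{proof}
A point of $W$ is a non-terminating goal. Conversely, take an infinite computation from a goal with variables $\bar v$. Each store consists of the initial store and one chain of rule variants for each initial call. Different chains share only variables of $\bar v$. The projections of the stores onto $\bar v$ form a decreasing sequence of non-empty finite sets. So some assignment $\sigma$ of $\bar v$ extends to a solution of every store.

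Some chain grows infinitely often. Let $a$ be the value of its initial call under $\sigma$. When this chain has length $j$, the solutions extending $\sigma$ give its current call exactly the values $R^j(a)$. This set is non-empty. It lies in $G$, because the guard is entailed when the chain next grows. Thus $a\in W$.\qed
\end{proof}

\subsection{The Misbehavior Condition}

Let $Q$ be a conjunction of built-in constraints that shares only head variables with the rule. The general misbehavior condition~\cite[Thm.~2]{behave} is
\[ \CT\models\exists(Q\land C\land B)\ \land\ \forall\bigl(Q\land C\land B\to\exists(\bar y{=}\bar x'\land Q'\land C')\bigr). \]
Here $\CT$ is the theory of the built-ins, primes denote a fresh variant, and the inner quantifier binds the variables of that variant. Some restriction on the variables of $Q$ is necessary. For $p(X)\simp X{=}0\com p(Y)$ the constraint $Y{=}0$ satisfies the formula, although no goal takes a second step in the same chain.

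Let $I$ be the value set of the goal $p(\bar x)\land C\land Q$. The condition says that
\[ \emptyset\neq R(I)\subseteq I\subseteq G. \]
We call such a set $I$ a \emph{certificate}. Constraints $Q$ over $\Delta\supseteq\Gamma$ yield exactly the $\Delta$-definable certificates. A certificate \emph{covers} a state with a single call if it contains the value set of that state. Covered states misbehave~\cite[Thm.~3]{behave}.

\begin{definition}
A language $\Delta\supseteq\Gamma$ is \emph{complete for $\Gamma$} if, for every $\Gamma$-rule, every infinite computation from a goal with a single call reaches a state that is covered by a $\Delta$-definable certificate.
\end{definition}

Failing computations need no certificate, since they end by themselves. The next example explains why we allow some initial steps.

\begin{example}
Take linear equations modulo $2$ and the rule
\[ p(X,Y,Z)\simp Z{=}0\com X{=}Y\land p(V,0,X). \]
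The goal $p(0,Y,0)$ does not terminate. A certificate covering it contains $(0,0,0)$ and $(0,1,0)$, and also the successor $(1,0,0)$. If it is defined by linear equations, it contains $(1,1,0)$, whose successors violate the guard. So there is no such certificate. But after one step the state is covered by means of $Y{=}0$.
\end{example}

\section{A Basic Completeness Theorem}

For $\Gamma$-definable relations $T\subseteq A^k\times A^l$ and $E\subseteq A^l$ let
\[ [T]E=\{a\in A^k : \emptyset\neq T(a)\subseteq E\}. \]
We call this a \emph{tell-ask relation}. Let $\Gamma^*$ be the set of all of them. Taking the identity for $T$ shows that $\Gamma^*$ contains every $\Gamma$-definable relation. Note that $W=\bigcap_{j\geq0}[R^j]G$.

A rule can check tell-ask relations by telling $T$ in one step and asking $E$ in the next. Let $\varphi$ be a conjunction of constraints $([T_i]E_i)(\bar u_i)$, $1\leq i\leq s$, on variables $\bar u$. Let $\rho$ be a permutation of these variables. Define the $\Gamma$-rule
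\[ r_{\varphi,\rho}:\quad p(\bar u,\bar z_1,\dots,\bar z_s)\simp\bigwedge_iE_i(\bar z_i)\com\bigwedge_iT_i(\bar u_i,\bar z_i')\land p(\rho\bar u,\bar z_1',\dots,\bar z_s'). \]

\begin{lemma}\label{lem:gadget}
The following hold for $r_{\varphi,\rho}$.
\begin{enumerate}
\item[(a)] $(a,z)\in W$ if and only if $z\in\prod_iE_i$ and $\rho^ja$ satisfies $\varphi$ for all $j$.
\item[(b)] Let $I$ be a $\Delta$-definable certificate, where $\Delta\supseteq\Gamma$. Suppose that an infinite walk starts at $(a,z)\in I$. Then $f(\rho^{j_1}a,\dots,\rho^{j_k}a)$ satisfies $\varphi$ for every $k$-ary polymorphism $f$ of $\Delta$ and all $j_1,\dots,j_k\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A point $(a,z)\in G$ has the successors $\{\rho a\}\times\prod_iT_i(a_i)$, where $a_i$ is the value of $\bar u_i$. This set is non-empty and lies in $G$ if and only if $a$ satisfies $\varphi$. Part (a) follows by induction.

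For (b), the walk stays in $I$. Apply $f$ to its edges that start at the positions $j_1,\dots,j_k$. The result is an edge that starts at a point $(b,z')\in I$ with $b=f(\rho^{j_1}a,\dots,\rho^{j_k}a)$. So this point has successors, and they lie in $I\subseteq G$. Hence $b$ satisfies $\varphi$.\qed
\end{proof}

\begin{theorem}\label{th:basic}
A language $\Delta\supseteq\Gamma$ is complete for $\Gamma$ if and only if every relation of $\Gamma^*$ is $\Delta$-definable.
\end{theorem}
\begin{proof}
{\bf Necessity.} Let $V\in\Gamma^*$, let $f$ be a $k$-ary polymorphism of $\Delta$, and let $a_1,\dots,a_k\in V$. Let $\bar u$ consist of $k$ blocks of variables, let $\rho$ rotate the blocks, and let $\varphi$ say that the first block lies in $V$. Put $a=(a_1,\dots,a_k)$. By Lemma~\ref{lem:gadget}(a), some ground call $(a,z)$ of $r_{\varphi,\rho}$ does not terminate.

By completeness, a $\Delta$-definable certificate covers a state of its computation. It therefore contains a point $(\rho^ja,z')$ at which an infinite walk starts. By Lemma~\ref{lem:gadget}(b), $f(a,\rho a,\dots,\rho^{k-1}a)$ satisfies $\varphi$. Its first block is $f(a_1,\dots,a_k)$. So $f$ preserves $V$, and $V$ is $\Delta$-definable by F1.

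{\bf Sufficiency.} Let $S_0,S_1,\dots$ be the value sets of an infinite computation. Let $Z$ be the set of points that lie in some $S_k$ and on some closed walk. Then $Z\subseteq W$ and $Z\subseteq R(Z)$. Let $P$ be the least $\Delta$-definable relation containing $Z$.

The set $W$ is an intersection of tell-ask relations, so it is $\Delta$-definable. Hence $P\subseteq W$. The set $R(P)$ is $\Delta$-definable and contains $Z$. Hence $P\subseteq R(P)$. So the sets $R^j(P)$ increase to a $\Delta$-definable limit $I$ with $R(I)=I\subseteq G$.

For $k\geq d^n$, a walk of $k$ steps from $S_0$ repeats a point, and that point lies in $Z$. Therefore $S_k\subseteq I$. In particular $I\neq\emptyset$, and $I$ is a certificate that covers the $k$-th state.\qed
\end{proof}

\begin{example}\label{ex:coset}
Let $A$ be a group, and let every relation of $\Gamma$ be a coset of a subgroup of a power of $A$. This includes linear equations over a finite ring. All non-empty definable relations are again cosets. The non-empty sets $T(a)$ are left cosets of one subgroup $N$. If $E$ is a left coset of $N'$, then $[T]E$ is $\{a : T(a)\cap E\neq\emptyset\}$ if $N\subseteq N'$, and empty otherwise. Both sets are definable, so $\Gamma$ is complete for itself.
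\end{example}

\section{The Main Completeness Theorem}

The language $\Gamma^*$ has relations of every arity, so Theorem~\ref{th:basic} is not yet an effective criterion. We now show that a small part of it suffices in all tractable cases. Let
\[ \Gamma^+=\Gamma\cup\{[T]E : T\subseteq A\times A^2 \text{ and } E\subseteq A^2 \text{ are $\Gamma$-definable}\}. \]
The new relations are unary. They can be computed from $\Gamma$, because a relation with $t$ tuples is definable if and only if all $t$-ary polymorphisms preserve it.

\subsection{Lemmata}

\begin{lemma}\label{lem:nonmaltsev}
If $\Gamma$ has no Mal'tsev polymorphism, then $\Gamma^*$ is not tractable.
\end{lemma}
\begin{proof}
By F3 there are a definable $T$ and tuples $a,b$ such that $Y_0=T(a)\cap T(b)$ is a non-empty proper subset of $Y=T(a)$. For this $a$, choose $b$ so that $Y_0$ is maximal. Put
\[ X=\{x : Y_0\subseteq T(x)\},\qquad X_0=\{x : Y\subseteq T(x)\}. \]
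All four sets are definable using constants, and $a\in X_0$, $b\in X\setminus X_0$. By maximality, $T(x)\cap Y$ is $Y$ or $Y_0$ for each $x\in X$. So
\[ N=T\cap(X\times Y)=\{(x,y)\in X\times Y : x\in X_0\text{ or }y\in Y_0\}. \]
Telling $N(x_1,y)\land\dots\land N(x_k,y)$ and asking $y\in Y_0$ gives the relation $X^k\setminus X_0^k$. Symmetrically, $Y^k\setminus Y_0^k$ is in $\Gamma^*$.

Suppose that $f$ is a $k$-ary cyclic polymorphism of $\Gamma^*$. Apply it to the $k$ rotations of $(b,a,\dots,a)\in X^k\setminus X_0^k$. The result is a constant tuple, so $f(b,a,\dots,a)\notin X_0$. Likewise $f(c,e,c,\dots,c)\notin Y_0$ for $c\in Y_0$ and $e\in Y\setminus Y_0$. But $(b,c)$, $(a,e)$ and $(a,c)$ lie in $N$. So $f$ does not preserve $N$, a contradiction.\qed
\end{proof}

For the next three lemmata, let $m$ be a Mal'tsev polymorphism of $\Gamma$. An \emph{algebra} is a non-empty subset of some $A^n$ that is closed under $m$, or a homomorphic image of such a set. A \emph{congruence} is an equivalence preserved by $m$. A definable equivalence on a subset of $A^n$ is a congruence of that subset. We write $x\theta$ for the class of $x$.

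\begin{lemma}\label{lem:image}
Let $h$ be a surjective homomorphism of algebras and $\theta$ a congruence of its domain. Then $h(\theta)=\{(h(x),h(y)) : x\,\theta\,y\}$ is a congruence, and $h$ maps each class of $\theta$ onto a class of $h(\theta)$.
\end{lemma}
\begin{proof}
Suppose $h(x)=h(u)$ and $u\,\theta\,v$. Then $z=m(x,u,v)$ is $\theta$-related to $m(x,u,u)=x$, and $h(z)=h(v)$. So every element related to $h(x)$ by $h(\theta)$ lies in $h(x\theta)$. It follows that $h(\theta)$ is transitive. The rest is immediate.\qed
\end{proof}

\begin{lemma}\label{lem:unary}
Every tell-ask relation $[T]E$ is $\Gamma^+$-definable. A defining formula can be computed in polynomial time from $\Gamma$-formulas for $T$ and $E$.
\end{lemma}
\begin{proof}
Let $E\subseteq A^l$. Since $T$ is rectangular,
\[ \theta=\{(y,z) : \exists x\,(T(x,y)\land T(x,z))\} \]
is an equivalence whose classes are the non-empty sets $T(x)$. Let $\eta=\theta\cap E^2$. For $1\leq i\leq l$, let $\theta_i$ and $\eta_i$ consist of the pairs in $\theta$ and $\eta$ that agree on the first $i-1$ coordinates. Project onto the $i$-th coordinate of both tuples:
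\[ \alpha_i=\pr_i(\theta_i),\qquad\beta_i=\pr_i(\eta_i),\qquad\gamma_i=\pr_i(\eta). \]
These are definable equivalences on subsets of $A$, by Lemma~\ref{lem:image}. Let $U_i$ be the set of those $a$ in the domain of $\gamma_i$ such that
\[ a\,\gamma_i\,b\ \text{ and }\ b\,\alpha_i\,c\quad\text{imply}\quad b\,\beta_i\,c. \]
Then $U_i=[T_i]\beta_i$ for $T_i=\{(a,(b,c)) : a\,\gamma_i\,b,\ b\,\alpha_i\,c\}$, so $U_i\in\Gamma^+$. We claim that for $y$ in the domain of $\eta$,
\begin{equation}\label{eq:unary}
y\theta\subseteq E\quad\text{if and only if}\quad y_i\in U_i\text{ for all }i.
\end{equation}

Suppose $y\theta\subseteq E$, $y_i\,\gamma_i\,b$ and $b\,\alpha_i\,c$. By Lemma~\ref{lem:image} there is $z\in y\eta$ with $z_i=b$, and then $w\in z\theta_i$ with $w_i=c$. As $w\in y\theta\subseteq E$, we have $z\,\eta_i\,w$. So $b\,\beta_i\,c$.

Conversely, suppose $y_i\in U_i$ for all $i$, and let $w\in y\theta$. We show by induction on $i$ that some $z\in y\eta$ agrees with $w$ on the first $i$ coordinates. For $i=0$ take $z=y$. If $z\in y\eta$ agrees with $w$ on the first $i-1$ coordinates, then $y_i\,\gamma_i\,z_i$ and $z_i\,\alpha_i\,w_i$. Hence $z_i\,\beta_i\,w_i$. By Lemma~\ref{lem:image}, some $z'\in z\eta_i$ has $z'_i=w_i$, which completes the step. For $i=l$ we get $w\in y\eta\subseteq E$. This proves (\ref{eq:unary}).

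Consequently $[T]E$ is defined by
\[ \exists y\,\bigl(T(x,y)\land E(y)\land U_1(y_1)\land\dots\land U_l(y_l)\bigr). \]
The relations $\alpha_i,\beta_i,\gamma_i$, and so the $U_i$, are found by $3ld^2$ satisfiability tests over $\Gamma$. These take polynomial time by F2 and F3.\qed
\end{proof}

The same argument gives the known bound on chains of Mal'tsev relations.

\begin{lemma}\label{lem:chain}
An increasing chain of non-empty $\Gamma$-definable subsets of $A^n$ has at most $nd^2$ strict steps.
\end{lemma}
\begin{proof}
Call $(i,b,c)$ a \emph{fork} of $S$ if two tuples of $S$ agree before coordinate $i$ and have the entries $b$ and $c$ there. Suppose $S\subseteq S'$ have the same forks. In the previous proof take $\theta=S'\times S'$ and $E=S$. Then $\alpha_i=\beta_i$ for all $i$, and (\ref{eq:unary}) gives $S'\subseteq S$. So each strict step adds one of the $nd^2$ possible forks.\qed
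\end{proof}

\subsection{Main Completeness Theorem}

\begin{theorem}\label{th:main}
If $\Gamma$ has a Mal'tsev polymorphism, then $\Delta\supseteq\Gamma$ is complete for $\Gamma$ if and only if it defines the unary relations of $\Gamma^+$.

For every $\Gamma$ the following are equivalent, and it is decidable whether they hold.
\begin{enumerate}
\item[(i)] $\Gamma$ has a Mal'tsev polymorphism and $\Gamma^+$ is tractable.
\item[(ii)] Some tractable language is complete for $\Gamma$.
\item[(iii)] For some tractable $\Delta\supseteq\Gamma$, every non-terminating $\Gamma$-rule has a constraint $Q$ over $\Delta$ that satisfies the misbehavior condition and for which $p(\bar x)\land C\land Q$ does not terminate.
\item[(iv)] $\Gamma^*$ is tractable.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{th:basic} and Lemma~\ref{lem:unary}. It also shows that (i) implies (ii), with $\Delta=\Gamma^+$.

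{\bf (ii) implies (iii).} By Lemma~\ref{lem:ground}, a non-terminating rule has a non-terminating ground call. Let a certificate $I$ cover a state of its computation. Then $\emptyset\neq R^j(I)\subseteq G$ for all $j$. So the goal with value set $I$ does not terminate.

{\bf (iii) implies (iv).} Fix a prime $q>d$ and a finite $\Lambda\subseteq\Gamma^*$. Take one variable $u_c$ for each $c\in A^q$. Let $\varphi$ be the conjunction of $\Lambda$-constraints which says that $c\mapsto u_c$ preserves $\Lambda$. Let $\rho$ rotate the indices $c$. Then $\varphi$ is satisfied by a projection, and $\rho$ maps solutions to solutions. By Lemma~\ref{lem:gadget}(a), $r_{\varphi,\rho}$ does not terminate.

By (iii), some $\Delta$-definable certificate contains a point $(a,z)$ at which an infinite walk starts. Let $f$ be a $q$-ary cyclic polymorphism of $\Delta$. By Lemma~\ref{lem:gadget}(b), $f(a,\rho a,\dots,\rho^{q-1}a)$ solves $\varphi$. This solution is fixed by $\rho$, so it is a $q$-ary cyclic operation preserving $\Lambda$. There are only finitely many $q$-ary operations. Hence one of them works for all finite $\Lambda$, and so for $\Gamma^*$.

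{\bf (iv) implies (i).} Use Lemma~\ref{lem:nonmaltsev} and $\Gamma^+\subseteq\Gamma^*$.

Finally, (i) is decided by computing $\Gamma^+$ and inspecting all operations of arity $3$ and of arity $q$.\qed
\end{proof}

We can now say when the condition has a converse without any new built-ins. For equivalences $\beta\subseteq\alpha$ on subsets of $A$, their \emph{agreement set} is $\{a : a\alpha=a\beta\neq\emptyset\}$.

\begin{corollary}
A tractable language $\Gamma$ is complete for itself if and only if it has a Mal'tsev polymorphism and the agreement set of any two definable equivalences $\beta\subseteq\alpha$ on subsets of $A$ is definable.
\end{corollary}
\begin{proof}
The agreement set is $[T]\beta$ for $T=\{(a,(a,c)) : a\,\alpha\,c\}$. So both conditions are necessary, by Theorems~\ref{th:basic} and~\ref{th:main}.

For sufficiency we show that the sets $U_i$ in the proof of Lemma~\ref{lem:unary} are $\Gamma$-definable. The agreement set $V$ of $\beta_i\subseteq\alpha_i$ is definable, and $U_i$ is the agreement set of $\gamma_i\cap V^2\subseteq\gamma_i$.\qed
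\end{proof}

\begin{example}\label{ex:four}
We return to Example~\ref{ex:intro}. Let $h$ map $0,0',1,2$ to $0,0,1,2$ in $\mathbb{Z}_3$. Define $m(x,y,z)$ to be $x$ if $y=z$, to be $z$ if $x=y$, and otherwise to be the unprimed element with value $h(x)-h(y)+h(z)$. This Mal'tsev operation preserves $\approx$ and the equation $h(x)+h(y)+h(z)=1$.

Let $\Gamma_1$ consist of $\approx$, equality and constants. The agreement set of equality and $\approx$ is $\{1,2\}$. Consider the operation that sends $(1,2)$ to $0$ and every other pair to its first entry. It is a polymorphism of $\Gamma_1$ that does not preserve $\{1,2\}$. So $\Gamma_1$ is not complete for itself. However, the maximum in the order $0<0'<1<2$ preserves $\approx$ and all unary relations. So $\Gamma_1^+$ is tractable, and it is complete for $\Gamma_1$.

Let $\Gamma_2$ be $\Gamma_1$ together with the equation. On $\{1,2\}$ the equation says that exactly one of $x,y,z$ is $2$. Only projections preserve this one-in-three relation~\cite{post}. So $\Gamma_2^+$ is not tractable, and no tractable language is complete for $\Gamma_2$.
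\end{example}

\subsection{Termination Dichotomy}

It remains to find $Q$ efficiently. The obstacle is that closed walks in $A^n$ can be exponentially long. We show that under condition (i) a short one can be chosen inside $W$. For a prime $q$, the \emph{$q$-part} of a positive integer is the largest power of $q$ that divides it. Put $b=d^{2d+1}n$.

\begin{lemma}\label{lem:orbit}
Let $m$ be a Mal'tsev operation on $A$. Let $\mathbf F$ be a homomorphic image of a subalgebra of $(A;m)^n$, and let $\pi$ be an automorphism of $\mathbf F$. For every prime $q\leq d$, the $q$-part of the length of each orbit of $\pi$ is at most $b^d$.
\end{lemma}
The proof is in the appendix.

Let $L$ be the product, over the primes $q\leq d$, of the largest power of $q$ that does not exceed $b^d$. Then $L\leq b^{d^2}$, which is polynomial in $n$.

\begin{lemma}\label{lem:short}
Assume (i). If a $\Gamma$-rule of arity $n$ does not terminate, then $(a,a)\in R^L$ for some $a\in W$.
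\end{lemma}
\begin{proof}
The relations $R^j$ form a finite semigroup. So there is a positive multiple $M$ of $L$ with $R^{2M}=R^M$. The points on closed walks form the definable set $Z=\{x : (x,x)\in R^M\}$. By Lemma~\ref{lem:ground}, $W\neq\emptyset$, and hence $W\cap Z\neq\emptyset$.

Let $\sim$ be the restriction of $R^M$ to $Z$. It is reflexive and transitive. It is also symmetric, because $m$ applied to $(x,x),(x,y),(y,y)$ gives $(y,x)$. Let $\mathbf F=Z/{\sim}$.

Take $x\in Z$, and let $u$ follow $x$ on a closed walk of length $M$. Suppose $x\sim x'$ and $(x',y)\in R$ with $y\in Z$. There is a walk from $u$ through $x$ and $x'$ to $y$ of length $(M-1)+M+1$. So $u\sim y$. Thus $R$ induces a map $\pi$ on $\mathbf F$, and $\pi^M$ is the identity. Every polymorphism of $\Gamma$ acts on $\mathbf F$ and commutes with $\pi$. In particular $\pi$ is an automorphism with respect to $m$.

By Lemma~\ref{lem:unary}, the polymorphisms of $\Gamma^+$ preserve $W$. The classes that meet $W$ are permuted by $\pi$. Choose such a class $c$ whose orbit length $\ell$ is minimal. Suppose that a prime $q>d$ divides $\ell$. Put $\tau=\pi^{\ell/q}$, and let $f$ be a $q$-ary cyclic polymorphism of $\Gamma^+$. Then the class $f(c,\tau c,\dots,\tau^{q-1}c)$ meets $W$ and is fixed by $\tau$. This contradicts minimality. So all prime factors of $\ell$ are at most $d$, and $\ell$ divides $L$ by Lemma~\ref{lem:orbit}.

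Let $x\in c\cap W$. Following a closed walk through $x$ for $L$ steps leads to a point $y\sim x$. So in the graph $R^L$ there are closed walks through $x$ of the coprime lengths $M/L$ and $M/L+1$. Hence there is one of prime length $q>d$, say $x_1,\dots,x_q$. All its points lie in $W$. For a $q$-ary cyclic polymorphism $f$ of $\Gamma^+$, the point $a=f(x_1,\dots,x_q)$ lies in $W$. It has an $R^L$-edge to $f(x_2,\dots,x_q,x_1)=a$.\qed
\end{proof}

\begin{theorem}\label{th:dich}
Fix $\Gamma$. If the conditions of Theorem~\ref{th:main} hold, then termination of $\Gamma$-rules is decidable in polynomial time. Moreover, for a non-terminating rule one can compute in polynomial time a constraint $Q$ over $\Gamma^+$ that satisfies the misbehavior condition and for which $p(\bar x)\land C\land Q$ does not terminate.

If the conditions do not hold, then termination of $\Gamma$-rules is coNP-hard.
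\end{theorem}
\begin{proof}
{\bf Upper Bound.} Put $K=L(nd^2+1)$ and
\[ P=\{a : (a,a)\in R^L\}\cap\bigcap_{0\leq j<K}[R^j]G,\qquad I=R^K(P). \]
By Lemma~\ref{lem:unary}, a $\Gamma^+$-formula $Q$ defining $I$ can be computed in polynomial time.

Suppose $(a,a)\in R^L$. The definable sets $R^{iL}(a)$ increase with $i$, and they stay constant once two consecutive ones are equal. By Lemma~\ref{lem:chain} they are constant for $i\geq nd^2$. So every set $R^j(a)$ equals some $R^{j'}(a)$ with $j'<K$. It follows that
\[ P=\{a\in W : (a,a)\in R^L\}. \]
By Lemmata~\ref{lem:ground} and~\ref{lem:short}, the rule terminates if and only if $P=\emptyset$.

Every point of $P$ has a predecessor in $P$ on its closed walk. So the sets $R^j(P)$ increase with $j$. By the previous paragraph their union is $I$. Hence $P\subseteq I$ and $R(I)=I\subseteq G$. Thus the rule terminates if and only if $Q$ is unsatisfiable, which is decidable in polynomial time by F2. If $Q$ is satisfiable, then $I$ is a certificate. Every state in the computation of $p(\bar x)\land C\land Q$ then has the value set $I$.

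{\bf Lower Bound.} If (iv) fails, fix a prime $q>d$. Each $q$-ary cyclic operation violates some relation of $\Gamma^*$. Choose one such relation for each operation, and add them to $\Gamma$. This gives a finite language $\Lambda\subseteq\Gamma^*$ whose satisfiability problem is NP-complete by F2. Given a conjunction $\varphi$ of $\Lambda$-constraints, build the rule $r_{\varphi,\mathrm{id}}$. By Lemmata~\ref{lem:ground} and~\ref{lem:gadget}(a), it terminates if and only if $\varphi$ is unsatisfiable.\qed
\end{proof}

\begin{example}
The coset languages of Example~\ref{ex:coset} have the Mal'tsev polymorphism $xy^{-1}z$ and are complete for themselves. So termination is polynomial for them. It is also polynomial for $\Gamma_1$ of Example~\ref{ex:four}, but coNP-hard for $\Gamma_2$.

If $\Gamma$ defines all unary relations, then $\Gamma^+$ adds nothing. Termination is then polynomial if $\Gamma$ has a Mal'tsev polymorphism, and coNP-hard otherwise. This applies to every language on $\{0,1\}$, where the Mal'tsev languages are those expressible by linear equations modulo $2$~\cite{post}.

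The order $X{\geq}Y$ is not rectangular on any finite chain with at least two elements. So termination is coNP-hard for every language that defines it, including Horn clauses and clauses with two literals.
\end{example}

\section{Conclusions}

We asked which built-in constraints the misbehavior condition needs in order to detect non-termination. For linear direct recursive simplification rules over a finite domain with equality and constants, it needs exactly the tell-ask relations. These form a tractable language only if the rule language has a Mal'tsev polymorphism, and then unary relations suffice.

In the tractable case the condition yields a polynomial-time termination test, and the test constructs $Q$. In all other cases termination itself is coNP-hard. For finite domains this supplies the converse and the construction of $Q$ that were asked for in~\cite{behave}.

\medskip
\noindent{\bf Future Work.}
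We have not determined the exact complexity of the hard cases. For languages that are not tractable, Theorem~\ref{th:basic} characterizes completeness, but we do not know whether that characterization is decidable. The degree of our polynomial bound grows with the domain size, and we have not tried to make it small.

Our proofs use finiteness of the domain throughout. They do not cover the successor terms and lists of~\cite{behave}, where the role of tell-ask relations remains to be studied. Rules with several recursive calls are another natural next step.

\begin{thebibliography}{99}

\bibitem{bk}
L.~Barto and M.~Kozik.
\newblock Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem.
\newblock {\em Logical Methods in Computer Science}, 8(1), 2012.

\bibitem{bulatov}
A.~A. Bulatov.
\newblock A dichotomy theorem for nonuniform {CSP}s.
\newblock In {\em FOCS}, pages 319--330. IEEE, 2017.

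\bibitem{bdalg}
A.~A. Bulatov and V.~Dalmau.
\newblock A simple algorithm for {M}al'tsev constraints.
\newblock {\em SIAM Journal on Computing}, 36(1):16--27, 2006.

\bibitem{bdcount}
A.~A. Bulatov and V.~Dalmau.
\newblock Towards a dichotomy theorem for the counting constraint satisfaction problem.
\newblock {\em Information and Computation}, 205(5):651--678, 2007.

\bibitem{bjk}
A.~A. Bulatov, P.~Jeavons, and A.~Krokhin.
\newblock Classifying the complexity of constraints using finite algebras.
\newblock {\em SIAM Journal on Computing}, 34(3):720--742, 2005.

\bibitem{chen}
H.~Chen.
\newblock Periodic constraint satisfaction problems: Tractable subclasses.
\newblock {\em Constraints}, 10(2):97--113, 2005.

\bibitem{safety}
H.-Y. Chen, B.~Cook, C.~Fuhs, K.~Nimkar, and P.~O'Hearn.
\newblock Proving nontermination via safety.
\newblock In {\em TACAS}, pages 156--171. Springer, 2014.

\bibitem{cz}
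N.~Creignou and B.~Zanuttini.
\newblock A complete classification of the complexity of propositional abduction.
\newblock {\em SIAM Journal on Computing}, 36(1):207--229, 2006.

\bibitem{dr}
M.~Dyer and D.~Richerby.
\newblock An effective dichotomy for the counting constraint satisfaction problem.
\newblock {\em SIAM Journal on Computing}, 42(3):1245--1274, 2013.

\bibitem{fm}
R.~Freese and R.~McKenzie.
\newblock {\em Commutator Theory for Congruence Modular Varieties}.
\newblock Cambridge University Press, 1987.

\bibitem{book}
T.~Fr{\"u}hwirth.
\newblock {\em Constraint Handling Rules}.
\newblock Cambridge University Press, 2009.

\bibitem{devil}
T.~Fr{\"u}hwirth.
\newblock A devil's advocate against termination of direct recursion.
\newblock In {\em PPDP}, pages 103--113. ACM, 2015.

\bibitem{behave}
T.~Fr{\"u}hwirth.
\newblock Why can't you behave? {N}on-termination analysis of direct recursive rules with constraints.
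\newblock In {\em RuleML}, pages 208--222. Springer, 2016.
\newblock Full version: arXiv:1701.02648.

\bibitem{fragments}
M.~Gabbrielli, J.~Mauro, M.~C. Meo, and J.~Sneyers.
\newblock Decidability properties for fragments of {CHR}.
\newblock {\em Theory and Practice of Logic Programming}, 10(4--6):611--626, 2010.

\bibitem{geiger}
D.~Geiger.
\newblock Closed systems of functions and predicates.
\newblock {\em Pacific Journal of Mathematics}, 27(1):95--100, 1968.

\bibitem{shells}
R.~Giacobazzi, F.~Ranzato, and F.~Scozzari.
\newblock Making abstract interpretations complete.
\newblock {\em Journal of the ACM}, 47(2):361--416, 2000.

\bibitem{gupta}
A.~Gupta, T.~A. Henzinger, R.~Majumdar, A.~Rybalchenko, and R.-G. Xu.
\newblock Proving non-termination.
\newblock In {\em POPL}, pages 147--158. ACM, 2008.

\bibitem{nz}
G.~Nordh and B.~Zanuttini.
\newblock What makes propositional abduction tractable.
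\newblock {\em Artificial Intelligence}, 172(10):1245--1284, 2008.

\bibitem{payet}
{\'E}.~Payet and F.~Mesnard.
\newblock A non-termination criterion for binary constraint logic programs.
\newblock {\em Theory and Practice of Logic Programming}, 9(2):145--164, 2009.

\bibitem{post}
E.~L. Post.
\newblock {\em The Two-Valued Iterative Systems of Mathematical Logic}.
\newblock Princeton University Press, 1941.

\bibitem{zhuk}
D.~Zhuk.
\newblock A proof of the {CSP} dichotomy conjecture.
\newblock {\em Journal of the ACM}, 67(5), 2020.

\end{thebibliography}

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:orbit}}

All algebras have the single operation $m$. Since $m(x,x,x)=x$, singletons and congruence classes are subalgebras. An algebra is \emph{simple} if it has at least two elements and its only congruences are equality and the full relation. Fix a prime $q\leq d$. The case distinction in Step~1 is the classical one between abelian and non-abelian simple Mal'tsev algebras (see~\cite{fm}). We include the argument.

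\medskip
\noindent{\bf Step 1.}
{\em Let $h$ be a homomorphism from $\mathbf F$ onto a simple algebra $\mathbf S$ with at most $d$ elements. Then $h\pi^e=h$ for some $e\geq1$ whose $q$-part is at most $b$.}

\smallskip
Put $h_t=h\pi^t$. Let $k\geq1$ be maximal such that $(h_0,\dots,h_{k-1})$ maps $\mathbf F$ onto $\mathbf S^k$. From $2^k\leq d^n$ we get $k+1\leq nd$. Let $\theta$ be the kernel of this map. If $h_k(\theta)$ were the full relation, then $(h_0,\dots,h_k)$ would be onto by Lemma~\ref{lem:image}. So $h_k(\theta)$ is equality, and $h_k=f(h_0,\dots,h_{k-1})$ for a surjective homomorphism $f:\mathbf S^k\to\mathbf S$.

Thus $\pi$ induces on $\mathbf S^k$ the map
\[ \Phi(x_0,\dots,x_{k-1})=(x_1,\dots,x_{k-1},f(x_0,\dots,x_{k-1})). \]
It is surjective, hence bijective. Let $e$ be its order. Then $h\pi^e=h$.

If $f$ depends on an argument, then it is bijective in that argument for all values of the others. To see this, apply Lemma~\ref{lem:image} to $f$ and the congruence ``equal in all other arguments''. Since $\Phi$ is injective, $f$ depends on its first argument.

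{\bf Case 1.} $f$ depends on no other argument. Then $\Phi^k$ applies one permutation of $\mathbf S$ in each coordinate. So $e$ divides $k\cdot d!$, which is at most $b$.

{\bf Case 2.} $f$ depends on a second argument. Fixing the remaining ones gives a homomorphism $g:\mathbf S^2\to\mathbf S$ that is bijective in each argument. Choose $o\in\mathbf S$ and put $0=g(o,o)$. Compose the two arguments of $g$ with the inverses of the automorphisms $g(\cdot,o)$ and $g(o,\cdot)$. This gives a cancellative operation $+$ with neutral element $0$ and
\[ m(x+x',y+y',z+z')=m(x,y,z)+m(x',y',z'). \]
Therefore
\begin{align*}
x+y&=m(x+0,0+0,0+y)=m(x,0,y)=m(0+x,0+0,y+0)=y+x,\\
(x+y)+z&=m(x+y,0+0,0+z)=x+(y+z),\\
m(x,y,z)+y&=m(x+0,y+0,z+y)=m(x+0,y+0,y+z)=x+z.
\end{align*}
So $+$ is an abelian group operation and $m(x,y,z)=x-y+z$. By simplicity the group is $\mathbb{Z}_s$ for a prime $s\leq d$.

Now $\Phi$ is an affine bijection of $\mathbb{Z}_s^k$, so $e$ is the order of an invertible $(k+1)\times(k+1)$ matrix over $\mathbb{Z}_s$. By the Jordan normal form, $e$ divides
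\[ s^t\cdot\mathrm{lcm}\{s^j-1 : 1\leq j\leq k+1\}, \]
where $s^t$ is the least power of $s$ that is at least $k+1$. If $q=s$, the $q$-part of $e$ is at most $s(k+1)\leq b$.

If $q\neq s$, put $u=s^{2(q-1)}\leq d^{2d}$. Then $u\equiv1$ modulo $q$, and also modulo $4$ if $q=2$. By lifting the exponent, the $q$-part of $u^j-1$ equals that of $(u-1)j$. Since $s^j-1$ divides $u^j-1$, the $q$-part of $e$ is at most $d^{2d}(k+1)\leq b$.

\medskip
\noindent{\bf Step 2.}
{\em Let $\mathbf F$ be the image, under a homomorphism $g$, of a subalgebra $\mathbf X$ of $(A;m)^n$ whose coordinate projections have at most $\delta$ elements each. Then the $q$-part of every orbit length of every automorphism $\pi$ of $\mathbf F$ is at most $b^{\delta-1}$.}

\smallskip
The lemma follows with $\delta=d$. We use induction on $\delta$.

{\bf Base Case.} For $\delta=1$ the algebra $\mathbf F$ has one element.

{\bf Inductive Step.} We may assume that no proper subalgebra of $\mathbf X$ is mapped onto $\mathbf F$. For each coordinate $i$ whose projection $\mathbf D_i$ has at least two elements, choose a homomorphism $\mu_i$ from $\mathbf D_i$ onto a simple algebra $\mathbf S_i$.

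The map $x\mapsto\mu_i(x_i)$ sends the kernel of $g$ to a congruence of $\mathbf S_i$. Suppose this congruence is full, and fix $o\in\mathbf S_i$. By Lemma~\ref{lem:image}, every class of the kernel meets the proper subalgebra $\{x\in\mathbf X : \mu_i(x_i)=o\}$. This contradicts the choice of $\mathbf X$. So the congruence is equality, and $\mu_i(x_i)=\lambda_i(g(x))$ for a homomorphism $\lambda_i$ from $\mathbf F$ onto $\mathbf S_i$.

Apply Step~1 to each $\lambda_i$, and let $e$ be the least common multiple of the resulting exponents. Its $q$-part is at most $b$, and $\lambda_i\pi^e=\lambda_i$ for all these $i$. For $c\in\mathbf F$, the subalgebra
\[ \mathbf F'=\{c'\in\mathbf F : \lambda_i(c')=\lambda_i(c)\text{ for all these }i\} \]
contains $c$ and is invariant under $\pi^e$. It is the image of $g^{-1}(\mathbf F')$. Each projection of $g^{-1}(\mathbf F')$ is a singleton or lies in one class of the kernel of $\mu_i$, so it has at most $\delta-1$ elements.

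By induction, the orbit of $c$ under $\pi^e$ has a length $\ell$ whose $q$-part is at most $b^{\delta-2}$. The length of the orbit of $c$ under $\pi$ divides $e\ell$, so its $q$-part is at most $b^{\delta-1}$.\qed

\end{document}
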